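\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Convergence of the Primal-Dual Method of Multipliers\\ from a Single Node Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Zhang and Heusdens for the primal-dual method of multipliers (PDMM). The theorem provides an $O(1/K)$ rate for the average estimates, for closed, proper and convex node functions, under both synchronous and cyclic asynchronous updating. The proof rests on one inequality at one node, obtained by completing a square: the squared error that a node receives exceeds the one it sends out by at least twice its optimality gap. Summing over the nodes settles both schemes at once, for all admissible penalty matrices and with explicit constants. No operator-splitting theory is used. A two-node example shows that the condition on the penalty matrices cannot be relaxed.
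\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, PDMM, asynchronous updating, ergodic convergence.
\end{IEEEkeywords}

\section{Introduction}

Many tasks in signal processing and machine learning ask the nodes of a graph $G=(\V,\E)$ to solve
\begin{equation}
\min_{x}\ \sum_{i\in\V}f_i(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=c_{ij}\quad\forall (i,j)\in\E
\label{eq:problem}
\end{equation}
by exchanging messages along the edges. Zhang and Heusdens \cite{ZH} designed the primal-dual method of multipliers (PDMM) for this purpose. Each edge carries a primal penalty matrix $P_{ij}$ and a dual penalty matrix $Q_{ij}$. Their main result \cite[Theorems 2--5]{ZH} states that if $Q_{ij}\succeq P_{ij}^{-1}$, the average estimates have an optimality gap of order $1/K$ and converge to a saddle point, whether the nodes update simultaneously or cyclically. The analysis takes ten lemmas and two appendices, with a separate network-wide calculation for each scheme.

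The shortest later analysis known to us is due to Sherson, Heusdens and Kleijn \cite{SHK}; see also \cite[Proposition 1]{HZ}. It identifies synchronous PDMM, for $P_{ij}=Q_{ij}^{-1}=\rho I$, with Peaceman--Rachford splitting. To do so one lifts the dual problem, invokes maximal monotonicity and evaluates two reflected resolvents. Results on averages can then be imported from the theory of that splitting \cite{DY,CSYZZ}. The approach extends to random activation \cite{HZ,JSH}, but the identification does not cover $Q_{ij}\neq P_{ij}^{-1}$ or cyclic activation on a general graph. For star graphs and smooth functions, rates for a gradient-based variant are given in \cite{ZNK}. Lu and Yang \cite{LY} have a four-line proof of the $O(1/K)$ rate for iterations of proximal-point form, such as the alternating direction method of multipliers. PDMM is not itself of that form, since its iterates can oscillate forever (see Example~\ref{ex:sharp}).

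In this paper, we prove the full result directly from the updating equations. The idea is to analyze one activation of one node instead of one iteration of the network. The two minimizations at a node combine into a single one, in which each neighbor enters through one inner product. That inner product is positive semi-definite exactly when $Q_{ij}\succeq P_{ij}^{-1}$, and completing a square gives an inequality that does not mention the updating scheme (Lemma~\ref{lem:node}). The rate follows by summation (Theorem~\ref{thm:rate}). A further short argument shows that the averages have a single limit (Theorem~\ref{thm:limit}).

Several ingredients are borrowed. The gap and its lower bound by Fenchel's inequality are from \cite{ZH}, and our Lyapunov function, once expanded, is the telescoping part of \cite[Lemmas 8 and 11]{ZH}. Lemma~\ref{lem:node} is a local, function-value version of the nonexpansiveness estimate in \cite{SHK,HZ}, extended to two independent penalties. Block semi-norms like ours are standard for primal-dual methods \cite{HY,LY}, and balancing incoming against outgoing energy is familiar from passivity theory \cite{HCIL}. The comparison of two cluster points follows Opial \cite{Opial} and Passty \cite{Passty}. Our proofs use no result from these works.

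\section{Problem Setting}

This section fixes the notation, states the assumption on (\ref{eq:problem}), and introduces the two quantities that measure optimality.

\subsection{Notations and basic properties}

Let $\V=\{1,\ldots,m\}$, and let $\N_i$ be the set of neighbors of $i$. Each edge $(i,j)$ gives two directed edges $[i,j]$ and $[j,i]$, and $c_{ij}=c_{ji}$. Every $f_i:\mathbb{R}^{n_i}\to\mathbb{R}\cup\{+\infty\}$ is closed, proper and convex, with conjugate $f_i^*$. Node $i$ holds $z_i=(x_i,\lambda_i)$, where $\lambda_i$ stacks one multiplier $\lambda_{i|j}$ for each $j\in\N_i$. The matrix $A_i$ stacks the $A_{ij}$ in the same order, and $z=(x,\lambda)$ collects all the $z_i$. By Fenchel's inequality,
\[
\phi_i(x_i,\lambda_i):=f_i(x_i)+f_i^*(A_i^T\lambda_i)-\lambda_i^TA_ix_i\geq0,
\]
with equality if and only if $A_i^T\lambda_i\in\partial f_i(x_i)$.

The penalty matrices $P_{ij}=P_{ji}$ and $Q_{ij}=Q_{ji}$ are symmetric positive definite. They are called $P_{p,ij}$ and $P_{d,ij}$ in \cite{ZH}. We write $\|y\|_P^2=y^TPy$.

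\subsection{Problem assumption}

The primal and dual residuals on an edge are
\[
r_{ij}=A_{ij}x_i+A_{ji}x_j-c_{ij},\qquad s_{ij}=\lambda_{i|j}-\lambda_{j|i}.
\]
We call $z$ a \emph{saddle point} if it satisfies the KKT conditions
\begin{equation}
A_i^T\lambda_i\in\partial f_i(x_i)\quad\forall i\in\V,\qquad r_{ij}=s_{ij}=0\quad\forall(i,j)\in\E.
\label{eq:kkt}
\end{equation}
As in \cite{ZH}, we assume the following throughout.

\begin{assumption}
A saddle point $z^\star=(x^\star,\lambda^\star)$ exists.
\end{assumption}

\subsection{Optimality measures}

Fix any saddle point $z^\star$ as a reference. The errors of $z$ on the directed edge $[i,j]$ are
\[
u_{i|j}=A_{ij}(x_i-x_i^\star),\qquad v_{i|j}=\lambda_{i|j}-\lambda_{i|j}^\star,
\]
so that $r_{ij}=u_{i|j}+u_{j|i}$ and $s_{ij}=v_{i|j}-v_{j|i}$. The \emph{gap} $g$ and the \emph{infeasibility} $h$ are
\begin{align*}
g(z)&=\sum_{i\in\V}g_i(z_i),\qquad g_i(z_i)=\phi_i(x_i,\lambda_i^\star)+\phi_i(x_i^\star,\lambda_i),\\
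h(z)&=\frac12\sum_{(i,j)\in\E}\Big(\|r_{ij}\|_{P_{ij}}^2+\|s_{ij}\|_{Q_{ij}}^2\Big).
\end{align*}
These functions are closed, convex and nonnegative, and they vanish at $z^\star$. Together they certify optimality.

\begin{lemma}\label{lem:opt}
If $g(z)=h(z)=0$, then $z$ is a saddle point.
\end{lemma}
\begin{proof}
Since $\phi_i(x_i^\star,\lambda_i^\star)=0$, we have $g_i(z_i)=\phi_i(x_i,\lambda_i)+\sum_{j\in\N_i}u_{i|j}^Tv_{i|j}$. As $h(z)=0$, we have $u_{j|i}=-u_{i|j}$ and $v_{j|i}=v_{i|j}$, so the products cancel in the sum over $i$. Hence every $\phi_i(x_i,\lambda_i)$ is zero, which gives (\ref{eq:kkt}).
\end{proof}

The Appendix checks that $g$ is exactly the quantity bounded in \cite{ZH}, and that (\ref{eq:kkt}) describes exactly the saddle points of the augmented Lagrangian used there. It serves only to match the statements.

\section{Primal-Dual Method of Multipliers}

We recall the computation of \cite{ZH} at an activated node, and then put the two updating schemes in a common form.

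\subsection{Updating one node}

Given estimates $(x_j',\lambda_{j|i}')$ received from its neighbors, node $i$ computes
\begin{align}
&\arg\min_{x_i}\ f_i(x_i)+\sum_{j\in\N_i}\Big[\tfrac12\|A_{ij}x_i+A_{ji}x_j'-c_{ij}\|_{P_{ij}}^2-(A_{ij}x_i)^T\lambda_{j|i}'\Big],\label{eq:x}\\
&\arg\min_{\lambda_i}\ f_i^*(A_i^T\lambda_i)+\sum_{j\in\N_i}\Big[\tfrac12\|\lambda_{i|j}-\lambda_{j|i}'\|_{Q_{ij}}^2+\lambda_{i|j}^T(A_{ji}x_j'-c_{ij})\Big].\label{eq:lambda}
\end{align}
Problem (\ref{eq:lambda}) is strongly convex and has exactly one solution. As in \cite{ZH}, we take the algorithm to be defined, that is, the minimum in (\ref{eq:x}) is attained at each activation. Unless stated otherwise, any minimizer may be used.

\subsection{Synchronous and asynchronous updating schemes}

In one \emph{round}, every node is activated once. The synchronous scheme activates all nodes together. The asynchronous scheme analyzed in \cite{ZH} activates them in the order $1,\ldots,m$, each using the latest estimates, so a round is what is called a segment there. Starting from an arbitrary $z^0$, let $z^k$ be the estimate after round $k$, and let
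\[
\bar z^K=\frac1K\sum_{k=1}^Kz^k.
\]

We call $[j,i]$ \emph{delayed} if in round $k$ node $i$ reads from $z_j^{k-1}$ rather than from $z_j^k$, and we write $\D$ for the set of delayed edges. In the synchronous scheme every directed edge is delayed. In the asynchronous scheme $[j,i]$ is delayed if and only if $j>i$.

\section{Convergence Analysis}

We first turn the parameter condition of \cite{ZH} into a semi-norm. We then prove the node inequality, and deduce from it the rate and the convergence of the averages.

\subsection{Parameter setting}

The following condition is in force throughout this section.

\begin{condition}\label{con}
$Q_{ij}\succeq P_{ij}^{-1}$ for every $(i,j)\in\E$.
\end{condition}

For pairs $e=(u,v)$ and $e'=(u',v')$ on an edge with matrices $P$ and $Q$, define
\[
\langle e,e'\rangle=e^T\begin{bmatrix}P&-I\\-I&Q\end{bmatrix}e',\qquad |e|^2=\langle e,e\rangle,\qquad \tilde e=(-u,v).
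\]
Since $|e|^2=\|Pu-v\|_{P^{-1}}^2+v^T(Q-P^{-1})v$, Condition~\ref{con} says precisely that $|\cdot|$ is a semi-norm. Changing the sign of $u$ or of $v$ changes only the sign of the cross term, so
\begin{equation}
|e|^2+|\tilde e|^2=2\|u\|_P^2+2\|v\|_Q^2.
\label{eq:par}
\end{equation}

\subsection{An inequality for one node}

Write $e_{i|j}=(u_{i|j},v_{i|j})$ for the error on $[i,j]$, and $e_{j|i}'=(u_{j|i}',v_{j|i}')$ for the error of the estimate that node $i$ receives from $j$.

\begin{lemma}\label{lem:node}
If $z_i$ is computed by (\ref{eq:x})--(\ref{eq:lambda}), then
\begin{equation}
2g_i(z_i)+\sum_{j\in\N_i}|e_{j|i}'-\tilde e_{i|j}|^2\ \leq\ \sum_{j\in\N_i}|e_{j|i}'|^2-\sum_{j\in\N_i}|e_{i|j}|^2.
\label{eq:node}
\end{equation}
\end{lemma}
\begin{proof}
Substitute $\lambda_{j|i}'=\lambda_{i|j}^\star+v_{j|i}'$ and $A_{ji}x_j'-c_{ij}=u_{j|i}'-A_{ij}x_i^\star$. Up to additive constants, the two objectives become
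\begin{align*}
&\phi_i(x_i,\lambda_i^\star)+\sum_{j}\Big[\tfrac12\|u_{i|j}+u_{j|i}'\|_{P_{ij}}^2-u_{i|j}^Tv_{j|i}'\Big],\\
&\phi_i(x_i^\star,\lambda_i)+\sum_{j}\Big[\tfrac12\|v_{i|j}-v_{j|i}'\|_{Q_{ij}}^2+v_{i|j}^Tu_{j|i}'\Big].
\end{align*}
Adding them and using (\ref{eq:par}), we see that the update consists in minimizing over $z_i$ the function
\begin{equation}
g_i+\tfrac12q_i-\ell_i,\qquad\text{where}\quad q_i=\tfrac12\sum_j\big(|e_{i|j}|^2+|\tilde e_{i|j}|^2\big),\quad \ell_i=\sum_j\langle\tilde e_{i|j},e_{j|i}'\rangle.
\label{eq:obj}
\end{equation}
Evaluate $g_i,q_i,\ell_i$ at the minimizer $z_i$. For $0\leq\theta\leq1$, convexity and $g_i(z_i^\star)=0$ bound the objective at $z_i^\star+\theta(z_i-z_i^\star)$ from above by $\theta g_i+\frac12\theta^2q_i-\theta\ell_i$, with equality at $\theta=1$. This polynomial is therefore smallest on $[0,1]$ at $\theta=1$, so its derivative there satisfies
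\[
g_i+q_i-\ell_i\leq0.
\]
Multiplying by $2$ and adding $\sum_j|e_{j|i}'|^2$ to both sides gives (\ref{eq:node}).
\end{proof}

\subsection{Convergence rate for both schemes}

Let $e_{j|i}^k$ be the errors of $z^k$. The squared error waiting on the delayed edges after round $k$ is
\[
W^k=\sum_{[j,i]\in\D}|e_{j|i}^k|^2.
\]

\begin{theorem}\label{thm:rate}
For both synchronous and asynchronous PDMM, and for every $K\geq1$,
\begin{equation}
0\leq g(\bar z^K)\leq\frac{W^0}{2K},\qquad 0\leq h(\bar z^K)\leq\frac{9W^0}{4K}.
\label{eq:rate}
\end{equation}
Every cluster point of $(\bar z^K)$ is a saddle point.
\end{theorem}
\begin{proof}
Let $d^k$ stack the vectors $e_{j|i}'-\tilde e_{i|j}^{\,k}$ of round $k$ over all directed edges, and extend $|\cdot|^2$ to stacked vectors by summation. Add (\ref{eq:node}) over the nodes. An error on an edge that is not delayed is sent and received in the same round, so it cancels on the right. What remains is
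\begin{equation}
2g(z^k)+|d^k|^2\leq W^{k-1}-W^k.
\label{eq:round}
\end{equation}
Thus $\sum_k2g(z^k)\leq W^0$ and $\sum_k|d^k|^2\leq W^0$. Convexity of $g$ gives the first bound.

Next, $e_{j|i}-\tilde e_{i|j}=(r_{ij},s_{ji})$ for any $z$. Reversing the edge changes only the sign of the second component, so by (\ref{eq:par}) the stack of these vectors has squared semi-norm $4h(z)$. At $z^k$ this stack equals $d^k$, plus $e_{j|i}^k-e_{j|i}^{k-1}$ on the delayed edges. When we average over $k$, the added terms telescope. The triangle and Cauchy--Schwarz inequalities then give
\[
2\sqrt{h(\bar z^K)}\leq\frac1K\sum_{k=1}^K|d^k|+\frac{\sqrt{W^K}+\sqrt{W^0}}{K}\leq\sqrt{\frac{W^0}{K}}+\frac{2\sqrt{W^0}}{K}\leq3\sqrt{\frac{W^0}{K}}.
\]
Finally, $g$ and $h$ are closed, so both vanish at any cluster point, and Lemma~\ref{lem:opt} applies.
\end{proof}

Theorem~\ref{thm:rate} contains Theorems 2 and 4 of \cite{ZH}. Their gap bounds are the first part of (\ref{eq:rate}). Their feasibility statements all follow from the second part, because by Condition~\ref{con} the residuals of $\bar z^K$ satisfy
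\[
\big\|P_{ij}^{1/2}r_{ij}\pm P_{ij}^{-1/2}s_{ij}\big\|^2\leq4h(\bar z^K)\leq\frac{9W^0}{K}.
\]
For the plus sign, only convergence to zero is stated in \cite{ZH}.

\subsection{Convergence of the average estimates}

Theorems 3 and 5 of \cite{ZH} state that $\bar z^K$ converges to a saddle point. The argument given there shows that the optimality conditions hold asymptotically, which Theorem~\ref{thm:rate} has already established. We now prove that there is a single limit.

For this we read the $\arg\min$ in (\ref{eq:x}) as one point, as the notation of \cite{ZH} does. This is automatic if, for instance, $A_i$ has full column rank. If ties may be broken arbitrarily, $\bar x^K$ can diverge (Example~\ref{ex:tie}), and that case is covered by Corollary~\ref{cor:tie}.

\begin{theorem}\label{thm:limit}
Suppose that (\ref{eq:x}) never has more than one minimizer. Then, for both schemes, $\bar z^K$ converges to a saddle point.
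\end{theorem}
\begin{proof}
If node $i$ receives the estimates $z^\star$, its objective (\ref{eq:obj}) is $g_i+\frac12q_i$, which is nonnegative and vanishes at $z_i^\star$. Hence $z_i^\star$ is the only minimizer of $g_i+\frac12q_i$. Since the reference was arbitrary, this also shows that every saddle point is a fixed point of the updates.

\emph{Boundedness.} We use induction on $i$. The errors received by node $i$ have bounded semi-norms: the delayed ones because $W^k\leq W^0$, and the others because they come from nodes $j<i$. By (\ref{eq:node}), the values $g_i(z_i^k)$, $|e_{i|j}^k|$ and $|\tilde e_{i|j}^{\,k}|$ are bounded, so $z_i^k$ stays in a sublevel set of $g_i+\frac12q_i$. If a closed proper convex function has one nonempty bounded sublevel set, here $\{z_i^\star\}$, then all its sublevel sets are bounded \cite[Corollary 8.7.1]{Rock}. Thus $(z^k)$ and $(\bar z^K)$ are bounded.

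\emph{Uniqueness of the cluster point.} Take two cluster points of $(\bar z^K)$. Both are saddle points, so we may use one as the reference $z^\star$ and call the other $z^\circ$. We have $W^k=B(z^k-z^\star,z^k-z^\star)$ for a symmetric bilinear form $B$ that does not depend on the reference. By (\ref{eq:round}) this sequence converges, and so does its analogue for $z^\circ$. Subtracting the two shows that $B(z^k,z^\circ-z^\star)$ converges, and hence so does $B(\bar z^K,z^\circ-z^\star)$. The limit equals both $B(z^\circ,z^\circ-z^\star)$ and $B(z^\star,z^\circ-z^\star)$, so $B(z^\circ-z^\star,z^\circ-z^\star)=0$.

The errors of $z^\circ$ therefore have semi-norm zero on all delayed edges. Suppose that $z_j^\circ=z_j^\star$ for all $j<i$. Then every error received by node $i$ at the fixed point $z^\circ$ has semi-norm zero, so $\ell_i\equiv0$ by the Cauchy--Schwarz inequality. Thus $z_i^\circ$ minimizes $g_i+\frac12q_i$, and $z_i^\circ=z_i^\star$. By induction, $z^\circ=z^\star$.
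\end{proof}

If a component of $z^k$ converges, its average has the same limit. Corollaries 1 and 2 of \cite{ZH} therefore follow too. When (\ref{eq:x}) has several minimizers, everything that the constraints can see still converges.

\begin{corollary}\label{cor:tie}
For any choice of minimizers in (\ref{eq:x}), the averages $\bar\lambda^K$ and $A_i\bar x_i^K$, $i\in\V$, converge.
\end{corollary}
\begin{proof}
The function $\psi_i=f_i^*\circ A_i^T$ is closed, convex and finite at $\lambda_i^\star$. Hence $F_i=\psi_i^*$ is closed, proper and convex, and $F_i^*=\psi_i$. Consider problem (\ref{eq:problem}) with node functions $F_i(y_i)$ and constraints $y_{i|j}+y_{j|i}=c_{ij}$. We have
\[
A_i^T\mu\in\partial f_i(x_i)\ \Rightarrow\ x_i\in\partial f_i^*(A_i^T\mu)\ \Rightarrow\ A_ix_i\in\partial\psi_i(\mu)\ \Rightarrow\ \mu\in\partial F_i(A_ix_i).
\]
The inclusion in (\ref{eq:kkt}) has the form on the left. So does the optimality condition of (\ref{eq:x}), with $\mu_j=\lambda_{j|i}'-P_{ij}(A_{ij}x_i+A_{ji}x_j'-c_{ij})$. The update (\ref{eq:lambda}) is the same for both problems. Thus $y_i=A_ix_i$ maps saddle points to saddle points and PDMM iterates to PDMM iterates. The new primal updates are strongly convex, so Theorem~\ref{thm:limit} applies.
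\end{proof}

\section{Two Examples}

We now show, on a graph with a single edge, that neither the uniqueness in Theorem~\ref{thm:limit} nor Condition~\ref{con} can be dropped.

\begin{example}[Ties]\label{ex:tie}
Let $x_1=(\xi,\eta)\in\mathbb{R}^2$, $x_2\in\mathbb{R}$ and $f_1=f_2=0$, with the constraint $\xi+x_2=0$. Setting $\eta^k=k$ and all other variables to zero satisfies (\ref{eq:x})--(\ref{eq:lambda}) in both schemes, and $\bar x^K$ diverges.
\end{example}

\begin{example}[The parameter condition]\label{ex:sharp}
Let $f_1=0$, let $f_2$ be the indicator function of $\{0\}$, and impose $x_1+x_2=0$ with any penalties $P,Q\succ0$. The only saddle point is $z=0$. Start with all variables zero except $\lambda_{2|1}$. Then $x_2$ and $\lambda_{1|2}$ remain zero, and the other updates are
\[
x_1=P^{-1}\lambda_{2|1}',\qquad \lambda_{2|1}=-Q^{-1}x_1'.
\]
So $\lambda_{2|1}$ is multiplied by $-Q^{-1}P^{-1}$ in each asynchronous round, and in each pair of synchronous rounds. If $Q\not\succeq P^{-1}$, then $Q^{-1}P^{-1}$ has an eigenvalue larger than $1$, and starting from a corresponding eigenvector makes the averages unbounded. If $Q=P^{-1}$, a nonzero start oscillates forever, so averaging is needed.
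\end{example}

The experiments in \cite{ZH} show that particular problems can tolerate parameters violating Condition~\ref{con}. By Example~\ref{ex:sharp}, no such pair $(P,Q)$ works for all problems.

\section{Conclusion}

We have derived the convergence theorem for PDMM from one inequality for a single node. The parameter condition enters only by making $|\cdot|$ a semi-norm, and the updating scheme only by deciding which edges are delayed. The proofs therefore apply unchanged when fixed groups of nodes are activated in a fixed order, once the nodes are numbered group by group. Random activation and transmission losses are not covered, because a message may then be read twice or not at all, and the cancellation leading to (\ref{eq:round}) fails.

\appendix[Agreement with the Original Formulation]

\emph{The gap.} The quantity bounded in \cite[Theorems 2 and 4]{ZH} is
\begin{align*}
&\sum_{i\in\V}\sum_{j\in\N_i}\Big[(\lambda_{i|j}-\lambda_{i|j}^\star)^T\big(A_{ji}x_j-\tfrac12c_{ij}\big)-(x_i-x_i^\star)^TA_{ij}^T\lambda_{j|i}-\tfrac12c_{ij}^T\lambda_{i|j}\Big]\\
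&\qquad+\sum_{i\in\V}\big[f_i(x_i)+f_i^*(A_i^T\lambda_i)\big].
\end{align*}
Exchange $i$ and $j$ in the middle term of the double sum, and use $c_{ij}=A_{ij}x_i^\star+A_{ji}x_j^\star$ and $\lambda_{i|j}^\star=\lambda_{j|i}^\star$. The double sum becomes
\[
\sum_{i\in\V}\big[-\lambda_i^TA_ix_i^\star-\lambda_i^{\star T}A_ix_i+\lambda_i^{\star T}A_ix_i^\star\big].
\]
Since $\lambda_i^{\star T}A_ix_i^\star=f_i(x_i^\star)+f_i^*(A_i^T\lambda_i^\star)$, the whole expression equals $g(z)$.

\emph{The saddle points.} The augmented primal-dual Lagrangian of \cite{ZH} is
\[
L(x,\lambda)=\sum_{i\in\V}\Big[f_i(x_i)-f_i^*(A_i^T\lambda_i)-\sum_{j\in\N_i}\lambda_{j|i}^T(A_{ij}x_i-c_{ij})\Big]+h_p(x)-h_d(\lambda),
\]
where $h_p$ and $h_d$ are the parts of $h$ containing the $r_{ij}$ and the $s_{ij}$, respectively. If $z^\star$ satisfies (\ref{eq:kkt}), the same substitutions give
\begin{align*}
L(x,\lambda^\star)-L(x^\star,\lambda^\star)&=\textstyle\sum_i\phi_i(x_i,\lambda_i^\star)+h_p(x)\geq0,\\
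L(x^\star,\lambda^\star)-L(x^\star,\lambda)&=\textstyle\sum_i\phi_i(x_i^\star,\lambda_i)+h_d(\lambda)\geq0.
\end{align*}
So $z^\star$ is a saddle point of $L$. Conversely, any saddle point $z$ of $L$ satisfies $L(x,\lambda^\star)\leq L(x,\lambda)\leq L(x^\star,\lambda)$. Adding the two identities then gives $g(z)+h(z)\leq0$, and $z$ satisfies (\ref{eq:kkt}) by Lemma~\ref{lem:opt}.

\end{document}
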